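# Deep learning on anisotropic Besov spaces without continuity or boundedness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suzuki and Nitanda bounded the estimation error of deep ReLU networks for compositions of anisotropic Besov functions. Their theorems require a bounded target and, in the deep model, enough smoothness to make every layer continuous. We analyze the models beyond these two restrictions. A layer may have any positive smoothness and any integrability $p$, provided that its input has a bounded density. The resulting rate has two regimes. In the first, $p$ disappears from the exponent. In the second, the spatial inhomogeneities of the layers accumulate with depth. We prove minimax optimality, up to logarithms, in the first regime and in a range of the second that includes layers with jumps. One penalized least-squares network attains all the upper bounds adaptively. For the affine model we determine the minimax exponent without any boundedness assumption.

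## 1 Introduction

Compositional structure is one explanation for the success of deep learning in high dimensions. Schmidt-Hieber (2020) and Kohler and Langer (2021) made this precise for Hölder functions. Suzuki and Nitanda (2021), cited below as [SN], extended the theory to anisotropic Besov spaces $B^\beta_{p,q}$. Their rate $n^{-2\tilde\beta/(2\tilde\beta+1)}$ depends on the dimension only through $\tilde\beta=(\sum_j1/\beta_j)^{-1}$.

Besov spaces are attractive because they contain jumps and spikes, which occur when $\tilde\beta\le1/p$. However, Theorem 2 of [SN] excludes unbounded spikes. Their Theorem 3, on deep compositions, requires $\tilde\beta>1/p$ in every layer, as does the recent composition theorem of Yang and Fan (2026). Both proofs pass a sup-norm error through Hölder continuous layers.

We use instead the assumption that [SN] make in their affine model: the input of a Besov function has a bounded density. Two difficulties arise. The hidden layers of an approximating network need not inherit this density bound, and least squares is unstable on unbounded classes. Our contributions are as follows.

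- We bound the estimation error for deep compositions whose layers may be discontinuous and whose output may be unbounded (Theorem 3). The density assumption can also improve the exponent for continuous layers.
- We prove matching lower bounds in the regimes described in Theorem 4. For example, compositions of $H$ bounded $B^1_{1,\infty}$ maps in $m$ variables have minimax exponent $1/(mH)$. Without the density assumption, uniform consistency can be impossible (Proposition 3).
- We remove boundedness from the affine model. The exponent of [SN] survives exactly when $1/p\le\tilde\beta+1/(4\tilde\beta+2)$, and we find the minimax exponent in the remaining range (Theorems 2 and 4).

**Table 1.** Relation to existing work, where $\underline\beta=\min_j\beta_j$.

| | Existing results | This work |
|---|---|---|
| Affine model | bounded target [SN] | no sup-norm bound |
| Condition on a layer | $\tilde\beta>1/p$ | $\tilde\beta>1/p$ or bounded input density |
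| Smoothness factor of an outer layer | $\underline\beta(1-\frac1{p\tilde\beta})\wedge1$ (Yang–Fan) | $\underline\beta\wedge1$ under bounded input density |

## 2 Problem setting and the model

We observe $y_i=f^\circ(x_i)+\xi_i$ for $i=1,\dots,n$. The inputs $x_i\sim P_X$ lie in $\Omega_d=[0,1]^d$, the noise is $\xi_i\sim N(0,\sigma^2)$ with $\sigma>0$, and all these variables are independent. We write $\|\cdot\|$ for the $L^2(P_X)$ norm and $\|\cdot\|_n$ for its empirical version.

Constants may depend on the fixed parameters, but not on $n$ or $f^\circ$, and $n$ is sufficiently large. The symbol $\Lambda$ denotes a factor $C(\log n)^C$ that may change from line to line.

### 2.1 Anisotropic Besov space

**Definition 1.** Let $0<p,q\le\infty$, $\beta\in(0,\infty)^m$ and $M=\lfloor\max_j\beta_j\rfloor+1$. Let $\Delta_y^Mh$ be the $M$th difference of $h:\Omega_m\to\mathbb R$, set to zero where it is undefined. Put
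$$W_p(h,t)=\sup_{|y_j|\le t^{1/\beta_j}}\|\Delta^M_yh\|_{L^p},\qquad \|h\|_{B^\beta_{p,q}}=\|h\|_{L^p}+\big\|(2^kW_p(h,2^{-k}))_{k\ge0}\big\|_{\ell^q}.$$

We abbreviate $s=\tilde\beta$ and $b=\underline\beta$. We also use the weak norm $\|h\|_{L^{r,\infty}}=\sup_{t>0}t\,|\{|h|>t\}|^{1/r}$, read as the sup norm when $r=\infty$.

### 2.2 Model of the true function

Fix $R\ge1$.

**(a) Affine composition model.** The class $\mathcal H_{\rm aff}$ consists of the functions $h\circ h_0$ such that $\|h\|_{B^\beta_{p,q}}\le1$, the map $h_0:\Omega_d\to\Omega_m$ is affine, and $h_0(x)$ has density at most $R$ when $x\sim P_X$. This is the setting of [SN, Theorem 2] with the bound on $\|f^\circ\|_\infty$ deleted.

**(b) Deep composition model.** The class $\mathcal H_{\rm deep}$ consists of the functions $h_H\circ\dots\circ h_1\circ h_0$. Here $h_0:\Omega_d\to\Omega_{m_1}$ is affine, $h_\ell:\Omega_{m_\ell}\to\Omega_{m_{\ell+1}}$ for $1\le\ell<H$, and $h_H:\Omega_{m_H}\to\mathbb R$. For $\ell\ge1$, each component of $h_\ell$ has $B^{\beta^{(\ell)}}_{p_\ell,q}$ norm at most $R$. We order coordinates so that $\beta^{(\ell)}_1\le\beta^{(\ell)}_2\le\cdots$, and write $s_\ell,b_\ell$ for the values of $s,b$.

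Let $u_\ell=h_\ell\circ\dots\circ h_0(x)$ with $x\sim P_X$. Each layer $\ell\ge1$ is assigned one of two types.

- **(C)** $s_\ell>1/p_\ell$, and $h_\ell$ is the continuous representative.
- **(D)** The input $u_{\ell-1}$ has density at most $R$. There is no condition on $\beta^{(\ell)}$ or $p_\ell$.

Finally, $\|h_H\|_{L^{r,\infty}}\le R$ for a fixed $r\in(2,\infty]$, with $r=\infty$ if layer $H$ has type (C). When $1/r=1/p_H-s_H>0$, this condition holds automatically up to a constant (Lemma 1).

For a layer of type (D), define
$$\gamma_\ell=b_\ell\wedge1,\qquad \nu_\ell=1/p_\ell\ \ (\ell<H),\qquad \nu_H=(1/p_H-1/r)_+ .$$
For type (C), let $\nu_\ell=0$ and $\gamma_\ell=b_\ell(1-\frac1{p_\ell s_\ell})\wedge1$, decreased slightly if the first entry equals one. Such a layer is $\gamma_\ell$-Hölder by [SN, Proposition 1]. Theorem 3 of [SN] is printed with $(b_\ell-1/p)\wedge1$, which is the same when $m_\ell=1$. We follow Yang and Fan in using the exponent supplied by the embedding.

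Set $\mu_H=0$ and
$$\mu_{\ell-1}=\frac{\mu_\ell}{\gamma_\ell}+\frac{\nu_\ell}{b_\ell},\qquad s^*_\ell=s_\ell\prod_{k>\ell}\gamma_k,\qquad \lambda_\ell=\frac{\mu_\ell+(\nu_\ell\vee s_\ell)}{s_\ell}\ge1 .$$
Thus $s_\ell^*$ is the effective smoothness of layer $\ell$, and $\mu_\ell$ accumulates the inhomogeneity of the later layers. Our rate exponent is
$$\boxed{\ \alpha=\min_{1\le\ell\le H}\ \min\Big\{\frac{2s^*_\ell}{2s^*_\ell+1},\ \frac{1-2/r}{\lambda_\ell}\Big\}.\ }\tag{1}$$
If all layers have type (C), the second term equals one and (1) is the known exponent.

**Examples.** Let all layers have type (D), and let $r=\infty$.

*(a) First-order smoothness.* If $m_\ell=m$, $\beta^{(\ell)}=(1,\dots,1)$ and $p_\ell=p\le m$, then
$$\alpha=\min\Big\{\frac2{2+m},\frac p{mH}\Big\}.$$
Theorem 3 of [SN] does not apply here.

*(b) Continuous layers.* Let $H=2$, $p_1=p_2=2$, $s_1=1$, $m_2=1$ and $b_2=3/5$. Theorem 3 of [SN] gives the exponent $1/6$. Using the density bound, (1) gives $6/11$.

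Theorem 4 shows that both exponents are optimal.

**Related work.** Baraud and Birgé (2014) allow rough inner functions under a continuous outer function. Nagler and Langer (2026) study smooth compositions on sets of low intrinsic dimension. Imaizumi and Fukumizu (2019) learn piecewise smooth functions. Petersen and Voigtlaender (2018) approximate such functions composed with a smooth nondegenerate feature map, which is a precedent for type (D). Combining a density bound with a Lipschitz estimate that holds off a small set is also familiar from the study of Sobolev flows (Crippa and De Lellis, 2008).

For univariate Besov balls, the threshold in Theorem 2 is already known. Baraud (2002) obtained the usual rate above it without boundedness, and Birgé (2004) showed that the rate deteriorates below it. Theorem 2 adds anisotropy, the unknown affine map, a network estimator, and a matching upper bound below the threshold. Our oracle inequality combines penalized model selection (Barron, Birgé and Massart, 1999) with dyadic truncation in the manner of Maz'ya (2011).

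## 3 Approximation error analysis

Let $\Phi(L,S)$ be the set of ReLU networks with depth at most $L$ and at most $S$ nonzero parameters, each bounded by $n$. In particular, $\Phi(L,0)=\{0\}$. Write $\mathrm{cl}_T(t)=\min\{\max\{t,-T\},T\}$.

We replace the single clipping in [SN] by a graded one, in which a subnetwork that can reach a large height has few parameters. Let
$$S_j=\lfloor S\,4^{-j}(j+1)^{-2}\rfloor .$$
Given $g_0\in\Phi(L,S)$ and $g_j^\pm\in\Phi(L,S_j)$ for $j\ge1$, put $f^{(0)}=\mathrm{cl}_1(g_0)$ and
$$f^{(j)}=\min\Big\{\max\big\{f^{(j-1)},\ \mathrm{cl}_{2^j}(g_j^+-2^j)\big\},\ \mathrm{cl}_{2^j}(2^j-g_j^-)\Big\}.\tag{2}$$
Then $|f^{(j)}|\le2^j$, and the recursion is stationary once $S_j=0$. Its final value $f_g$ is again a ReLU network. Let $\Psi(L,S)$ be the set of all such $f_g$.

We measure errors at many probability levels simultaneously. For a set $\Pi\subset(0,1]$, a function $a$ on $\Pi$ and a random variable $Y$, write
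$$Y\preceq a\quad\text{if}\quad \mathrm P\big(|Y|>\Lambda a(\pi)\big)\le\Lambda\pi\ \text{ for all }\pi\in\Pi .$$
By the union bound, this relation is preserved under sums of polylogarithmically many terms that satisfy it uniformly.

**Proposition 1 (One layer).** *Let $\|h\|_{B^\beta_{p,\infty}}\le R$ and $\|h\|_{L^{r,\infty}}\le R$. Put $\gamma=b\wedge1$ and $\nu=(1/p-1/r)_+$. Let $\Pi\subset[n^{-C},1]$ and $a:\Pi\to[n^{-C},\infty)$, and define*
$$a'(\pi)=\big(a(\pi)\pi^{1/r}\big)^{1/\gamma}\pi^{\nu/b}.$$
*There is a network $\hat h$ of depth $O(\log n)$ and size at most*
$$\Lambda\Big(1+\sup_{\pi\in\Pi}a(\pi)^{-1/s}\pi^{-(1/(sp)-1)_+}\Big)$$
*with the following property. If $u,\hat u$ are random points of $\Omega_m$, $u$ has density at most $R$, and $u-\hat u\preceq a'$, then $h(u)-\hat h(\hat u)\preceq a$.*

No density bound is imposed on $\hat u$, so the proposition can be iterated through the layers.

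**Theorem 1 (Deep composition model).** *There are $L\lesssim\log n$ and $S\le\Lambda n^{1-\alpha}$ such that*
$$\sup_{f^\circ\in\mathcal H_{\rm deep}}\ \inf_{f\in\Psi(L,S)}\|f-f^\circ\|^2\le\Lambda n^{-\alpha}.$$

Both proofs are in Appendix A.

## 4 Estimation error analysis

Let $\mathrm{pen}(L,S)=SL\log n/n$. Fix $K\ge C_0(1+\sigma^2)$, where $C_0$ is a sufficiently large universal constant. Let $(\hat L,\hat S,\hat f)$ minimize
$$\frac1n\sum_{i=1}^n(y_i-f(x_i))^2+K\,\mathrm{pen}(L,S)\quad\text{over }1\le L,S\le n,\ \ f\in\Psi(L,S).\tag{3}$$
This estimator uses no parameter of the target class.

**Proposition 2.** *For every $P_X$ and every $f^\circ\in L^2(P_X)$,*
$$\mathrm E\|\hat f-f^\circ\|^2\lesssim\min_{1\le L,S\le n}\ \inf_{f\in\Psi(L,S)}\big\{\|f-f^\circ\|^2+K\,\mathrm{pen}(L,S)\big\}.$$

**Theorem 2 (Affine composition model).** *Let $s>(1/p-1/2)_+$ and $f^\circ\in\mathcal H_{\rm aff}$.*

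1. *If $1/p<s+1/(4s+2)$, or if $\|f^\circ\|_\infty\le F$ for a fixed $F$, then*
$$\mathrm E\|\hat f-f^\circ\|^2\lesssim\big(n^{-1}\log^3n\big)^{2s/(2s+1)}.$$
2. *If $1/p\ge s+1/(4s+2)$, then $\mathrm E\|\hat f-f^\circ\|^2\le\Lambda\, n^{-(2s+1-2/p)}$.*

Letting the clipping level $F$ grow in the argument of [SN] does not give part 1. For $1/r=1/p-s>0$, a network of size $N$ then yields $N^{-2s}+F^2N/n+F^{2-r}$ up to logarithms, which is always polynomially larger.

**Theorem 3 (Deep composition model).** *For every choice of the parameters and types in Section 2.2,*
$$\sup_{f^\circ\in\mathcal H_{\rm deep}}\mathrm E\|\hat f-f^\circ\|^2\le C\,n^{-\alpha}(\log n)^C,$$
*where $\alpha$ is given by (1).*

The proofs are in Appendix B. The first term in (1) reflects the noise. The second reflects small regions that contain no sample point, on which the later layers amplify a perturbation to full height.

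## 5 Minimax optimal rate

Let $R_*(\mathcal H)=\inf_{\tilde f}\sup_{f^\circ\in\mathcal H}\mathrm E\|\tilde f-f^\circ\|^2$, where the infimum is over all estimators. In this section $P_X$ is uniform, $R$ is sufficiently large, and the widths do not increase: $d\ge m$ and $d\ge m_1\ge\dots\ge m_H$.

**Theorem 4.** *Fix $\ell\in\{1,\dots,H\}$.*

*(a) Suppose that $\gamma_k=b_k\wedge1$ for all $k>\ell$, as is the case for type (D). Then*
$$R_*(\mathcal H_{\rm deep})\gtrsim n^{-2s_\ell^*/(2s_\ell^*+1)}.$$

*(b) Suppose that $b_k\le1$ for $\ell\le k<H$, and that*
$$\sum_{j=1}^{m_H}\ \min_{k\ge\ell}\frac{\nu_k}{\beta^{(k)}_j}\ge1.\tag{4}$$
*Then $R_*(\mathcal H_{\rm deep})\gtrsim n^{-(1-2/r)/\lambda_\ell}$.*

*(c) If $s>(1/p-1/2)_+$, then $R_*(\mathcal H_{\rm aff})\gtrsim n^{-2s/(2s+1)}+n^{-(2s+1-2/p)}$.*

Hence Theorem 2 is optimal up to logarithms on $\mathcal H_{\rm aff}$ for all parameters. For layers of type (D), so is Theorem 3 whenever the minimum in (1) is attained by a first term. In the following cases, both (a) and (b) apply to every $\ell$.

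**Corollary 1.** *Let $r=\infty$ and let all layers have type (D). The minimax rate is $n^{-\alpha}$ up to logarithms under either of these conditions:*

- *$b_\ell\le1\wedge(1/p_\ell)$ for all $\ell$, with arbitrary anisotropy;*
- *all layers are isotropic with $m_\ell=m$ and $b_\ell\le1\wedge(m/p_\ell)$.*

Continuity cannot be dropped without a substitute such as (D).

**Proposition 3.** *Let $H=2$ and $s_2<1/p_2$. If no condition is imposed on the law of $u_1$, the minimax risk is bounded away from zero.*

The proofs are in Appendix C.

## 6 Conclusion

Deep ReLU networks learn compositions of discontinuous anisotropic Besov functions when the hidden inputs have bounded densities. Graded clipping extends the guarantees to unbounded targets. The rate depends both on a product of smoothness exponents and on a weighted sum of the inhomogeneities $1/p_\ell$.

**Limitations of this work.** We do not claim that the second term of (1) is sharp outside Theorem 4(b). The logarithmic powers in Theorems 2(2) and 3 are not optimized, constants may grow quickly with the dimensions, and we do not study the computation of (3).

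# Appendix

The known results (F1)–(F5) used below are stated in Appendix D. Since $B^\beta_{p,q}\subset B^\beta_{p,\infty}$, we take $q=\infty$ in all upper bounds. The usual modifications apply when $p=\infty$.

## A Proofs of approximation error bounds

**Lemma 1.** *Let $\|h\|_{B^\beta_{p,\infty}}\le R$. For each level $l\ge0$, put $w=2^{-l}$ and $v=w^{b/s}$. There are $O(1/v)$ functions $\psi$ of level $l$, called atoms, with heights $c_\psi\ge0$ and the following properties.*

1. *Each atom is supported in a box of volume $\asymp v$ whose sides are at least $w$. These boxes have bounded overlap. The atom is the product of at most $2m$ univariate hat functions and a polynomial of degree less than $M$ bounded by $c_\psi$ on the box. Its Lipschitz constant is $O(c_\psi/w)$.*
2. *The sum $h^{(l)}$ of the atoms of levels at most $l$ satisfies $\|h-h^{(l)}\|_{L^p}\lesssim w^b$.*
3. *If $V/v\ge1$ atoms of level $l$ have height at least $A$, then $AV^{1/p}\lesssim w^b$. If $\|h\|_{L^{r,\infty}}\le R$, then also $AV^{1/r}\lesssim1$.*
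4. *If $1/r=1/p-s>0$, then $\|h\|_{L^{r,\infty}}\lesssim1$.*

*Proof.* Use the nested grids with sides $2^{-\lfloor lb/\beta_j\rfloor}$. Let $\varphi_{l,i}$ be the tensor-product hat functions, which sum to one on $\Omega_m$. Let $Q_{l,i}\subset\Omega_m$ be their supports. Let $P_{l,i}$ be a best $L^p(Q_{l,i})$ approximation to $h$ of degree less than $M$. Rescaling (F1) and summing over the boxes gives
$$\sum_i\|h-P_{l,i}\|^p_{L^p(Q_{l,i})}\lesssim w^{bp}.\tag{5}$$
So $h^{(l)}=\sum_i\varphi_{l,i}P_{l,i}$ satisfies part 2.

The atoms of level zero are $\varphi_{0,i}P_{0,i}$. Those of level $l\ge1$ are the nonzero terms of
$$h^{(l)}-h^{(l-1)}=\sum_{i,i'}\varphi_{l,i}\varphi_{l-1,i'}(P_{l,i}-P_{l-1,i'}).$$
Let $c_\psi$ be the supremum of the absolute value of the polynomial factor on the supporting box. That box contains a level-$l$ cell, and Markov's inequality for polynomials gives part 1.

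Equivalence of norms on polynomials and (5) give $v\sum_\psi c_\psi^p\lesssim w^{bp}$, hence the first bound in part 3. Since $V\lesssim1$, this implies the second bound when $p\ge r$. When $p<r$, use $\|P_{l,i}\|_{L^p(Q_{l,i})}\lesssim\|h\|_{L^p(Q_{l,i})}$. The union $U$ of the boxes $Q_{l,i},Q_{l-1,i'}$ involved has volume $O(V)$, so
$$A^pV\lesssim\int_U|h|^p\lesssim V^{1-p/r}.$$

For part 4, apply part 3 to a single atom to get $c_\psi\lesssim v^{-1/r}$. Summing over levels gives $\|h^{(l)}\|_\infty\lesssim v^{-1/r}$. Part 2 and Chebyshev's inequality then give $|\{|h|>Cv^{-1/r}\}|\lesssim v^{sp+p/r}=v$ for every $l$. ∎

### A.1 Proof of Proposition 1

Choose $l^*=O(\log n)$ so large that $(h-h^{(l^*)})(u)\preceq a$. This is possible by Lemma 1(2), Chebyshev's inequality and the density bound. Discard also the atoms of height at most $n^{-C}\le\inf a$. Their sum is uniformly $O(l^*\inf a)$.

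The remaining heights lie between two fixed powers of $n$. Group these atoms by level and by the dyadic interval $(A/2,A]$ containing their height. There are $O(\log^2n)$ groups. For a group of $V/v$ atoms with sum $G$, Lemma 1 gives
$$|G|\lesssim A,\qquad |G(z)-G(z')|\lesssim A\big(|z-z'|/w\big)^\gamma .\tag{6}$$
The support of $G$ has volume $O(V)$, and its $\Lambda w$-neighborhood has volume at most $\Lambda V$. Since $1/p\le1/r+\nu$, $AV^{1/r}\lesssim1$ and $\gamma\le b$, we also have
$$w\gtrsim(AV^{1/r})^{1/b}V^{\nu/b}\gtrsim(AV^{1/r})^{1/\gamma}V^{\nu/b}.\tag{7}$$

Keep a group if some $\pi'\in\Pi$ satisfies
$$\pi'\le V\quad\text{and}\quad a(\pi')\le A.$$
For any other group and every $\pi\in\Pi$, either $V<\pi$ or $A<a(\pi)$. Hence $G(u)\preceq a$ for each discarded group.

We claim that $G(u)-G(\hat u)\preceq a$ for each kept group. Fix $\pi\in\Pi$.

- Suppose $\pi<V$. Outside an event of probability $\Lambda\pi$, we have $|u-\hat u|\le\Lambda a'(\pi)$. By (6) and (7),
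$$|G(u)-G(\hat u)|\le\Lambda a(\pi)(\pi/V)^{1/r+\gamma\nu/b}\le\Lambda a(\pi).$$
- Suppose $\pi\ge V$. By (7), $a'(\pi')\lesssim w$. Thus $|u-\hat u|\le\Lambda w$ outside an event of probability $\Lambda\pi'\le\Lambda\pi$. The point $u$ lies within this distance of the support with probability at most $\Lambda V\le\Lambda\pi$. Outside these two events, $G(u)=G(\hat u)=0$.

Summing over the groups gives $h(u)-\sum_{\rm kept}G(\hat u)\preceq a$.

By Lemma 1(3), the number of atoms in a kept group is
$$V/v\lesssim V(AV^{1/p})^{-1/s}\lesssim a(\pi')^{-1/s}(\pi')^{-(1/(sp)-1)_+}.$$
There are $n^{O(1)}$ atoms, and their polynomial coefficients are $n^{O(1)}$. By (F2), each kept atom can be replaced by a network of depth and size $O(\log n)$, with total uniform error at most $\inf a$. The sum of these networks is $\hat h$. ∎

### A.2 Proof of Theorem 1

**Reduction to one height.** Let $\phi_T$ be the continuous piecewise linear function that equals $0$ for $t\le T/4$, equals $T+\mathrm{cl}_T(t)$ for $t\ge T/2$, and is linear in between. It is $6$-Lipschitz with values in $[0,2T]$.

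Substituting $g_0=f^\circ$ and $g_j^\pm=\phi_{2^j}(\pm f^\circ)$ in (2) gives $f^{(j)}=\mathrm{cl}_{2^j}(f^\circ)$, by induction. Minima, maxima and clipping are $1$-Lipschitz for the maximum norm. Therefore, for arbitrary subnetworks,
$$\|f_g-f^\circ\|^2\le\|\mathrm{cl}_1(g_0)-\mathrm{cl}_1(f^\circ)\|^2+\sum_{j\ge1,\ \pm}\|g_j^\pm-\phi_{2^j}(\pm f^\circ)\|^2.\tag{8}$$

**Propagation through the layers.** Put
$$\eta=n^{-\alpha},\qquad \pi_*=\eta^{1/(1-2/r)}\ge1/n,\qquad \zeta(\pi)=\eta^{1/2}\pi^{1/r-1/2}.$$
Then $\zeta(\pi_*)=1$ and $\eta^{1/2}\le\zeta\le1$ on $[\pi_*,1]$. Take $\Pi=[\pi_*,\pi_1]$ for some $\pi_1\in[\pi_*,1]$, and define
$$a_H(\pi)=(\eta/\pi)^{1/2},\qquad a_\ell(\pi)=\zeta(\pi)^{s_\ell/s_\ell^*}\pi^{\mu_\ell}\quad(1\le\ell<H).$$

Start from $\hat u_0=u_0$. We construct $\hat u_\ell=\hat h_\ell(\hat u_{\ell-1})$ with $u_\ell-\hat u_\ell\preceq a_\ell$, clipping hidden coordinates to $[0,1]$.

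For type (D), apply Proposition 1 to each component, with tail exponent $\infty$ when $\ell<H$. The recursion for $\mu_\ell$ says exactly that $a_\ell'=a_{\ell-1}$ for $\ell\ge2$, and the first layer has no input error. For type (C), use (F3) with uniform error $\inf_\Pi a_\ell$, together with Hölder continuity and $a_{\ell-1}=a_\ell^{1/\gamma_\ell}$.

In both cases the size of $\hat h_\ell$ is at most $\Lambda\sup_\Pi N_\ell$, where
$$N_\ell(\pi)=\zeta(\pi)^{-1/s^*_\ell}\pi^{1-\lambda_\ell}\ge1.$$
For $\ell=H$, this uses $\max\{1/p_H,s_H\}-1/r\le\nu_H\vee s_H$.

The function $\pi^{-2/r}N_\ell(\pi)$ is a constant times a power of $\pi$. Its values at $1$ and $\pi_*$ are $\eta^{-1/(2s_\ell^*)}$ and $\eta\pi_*^{-\lambda_\ell}$. By the two terms of (1), both are at most $n\eta$, so $N_\ell(\pi)\le n\eta\pi^{2/r}$ on $[\pi_*,1]$. We obtain a network $\check f$ of depth $O(\log n)$ and size at most $\Lambda n\eta\pi_1^{2/r}$ such that $Y=|\check f-f^\circ|$ satisfies
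$$\mathrm P\big(Y>\Lambda_0(\eta/\pi)^{1/2}\big)\le\Lambda_0\pi\qquad(\pi_*\le\pi\le\pi_1).\tag{9}$$
Here $\Lambda_0\ge4R$ is a fixed polylogarithmic factor, independent of $\pi_1$.

**Choice of subnetworks.** First let $r<\infty$, so that $\mathrm P(|f^\circ|>t)\lesssim t^{-r}$. Write $T=2^j$.

For $j\ge1$ with $T^{2-r}<64\Lambda_0^2\eta$, set $g_j^\pm=0$. These terms contribute $O(\sum T^{2-r})\le\Lambda\eta$ to (8).

For the other $O(\log n)$ values of $j\ge1$, take $\pi_1=T^{-r}\ge\pi_*$ and $g_j^\pm=\phi_T(\pm\check f)$. The error is at most $6\min\{Y,T\}\mathbf 1_{\mathcal E}$, where
$$\mathcal E=\{|f^\circ|>T/8\}\cup\{Y>T/8\}.$$
By (9) at $\pi_1$, we have $\mathrm P(\mathcal E)\le\Lambda\pi_1$. For $0<t\le T$, put $\pi=\Lambda_0^2\eta/t^2\ge\pi_*$. Use (9) if $\pi\le\pi_1$, and the bound on $\mathrm P(\mathcal E)$ otherwise. This gives
$$\mathrm P(Y\mathbf 1_{\mathcal E}>t)\le\Lambda\eta/t^2 .$$
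Multiply by $2t$ and integrate, using the trivial bound for $t\le\sqrt\eta$. The squared error is at most $\Lambda\eta$.

For $j=0$, the same calculation applies with $g_0=\check f$, $\pi_1=1$ and $\mathcal E$ the whole space. If $r=\infty$, use these choices of $\pi_1$ and $\mathcal E$ for all $T\le4R$. For larger $T$, zero subnetworks are exact.

Each nonzero subnetwork has size at most $\Lambda n\eta4^{-j}$, and $j=O(\log n)$. Hence $f_g\in\Psi(L,S)$ with $S\le\Lambda n\eta$, and (8) finishes the proof. ∎

## B Proofs of estimation error bounds

### B.1 Proof of Proposition 2

Fix a comparison triple $(L,S,f)$, and write $\widehat{\mathrm{pen}}=\mathrm{pen}(\hat L,\hat S)$.

**Empirical norm.** By (F4) and the Lipschitz property of (2), each $\Psi(L',S')$ has a uniform $n^{-2}$-net of log-cardinality at most $C_1n\,\mathrm{pen}(L',S')$. Conditionally on the design, every fixed function $e$ satisfies
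$$\mathrm E\exp\Big(\frac n{4\sigma^2}\Big[2\langle\xi,e\rangle_n-\frac12\|e\|_n^2\Big]\Big)=1.$$
Sum over all $L',S'$ and all net points $f'$, with $e=f'-f^\circ$ and weights $\exp(-(C_1+2)n\,\mathrm{pen}(L',S'))$. The total weight is at most one, so Jensen's inequality gives
$$\mathrm E\max_{L',S',f'}\Big[2\langle\xi,f'-f^\circ\rangle_n-\tfrac12\|f'-f^\circ\|_n^2-4\sigma^2(C_1+2)\,\mathrm{pen}(L',S')\Big]\le0.$$
By (3),
$$\|\hat f-f^\circ\|_n^2+K\widehat{\mathrm{pen}}\le\|f-f^\circ\|_n^2+K\,\mathrm{pen}(L,S)+2\langle\xi,\hat f-f\rangle_n .$$
Replace $\hat f$ by its net point in the noise term and take expectations. For $C_0$ large, this yields
$$\mathrm E\big[\|\hat f-f^\circ\|_n^2+K\widehat{\mathrm{pen}}\big]\lesssim\|f-f^\circ\|^2+K\,\mathrm{pen}(L,S).\tag{10}$$

**Population norm.** Let $\theta_0=\mathrm{cl}_1$ and $\theta_j=\mathrm{cl}_{2^j}-\mathrm{cl}_{2^{j-1}}$ for $j\ge1$. For real $t,t'$,
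$$\sum_j(\theta_j(t)-\theta_j(t'))^2\le(t-t')^2\le64\sum_j(\theta_j(t)-\theta_j(t'))^2.\tag{11}$$
The first inequality holds because the $\theta_j$ are nondecreasing and sum to the identity. For the second, at least half of the interval between $t$ and $t'$ lies on one side of zero. The outer half of that part is covered by two dyadic ranges, so some increment is at least $|t-t'|/8$.

For $j\ge1$, the map $\theta_j$ commutes with minima and maxima, and $\theta_j(f^{(j-1)})=0$. Hence **$\theta_j\circ f_g$ depends only on the subnetworks of index at least $j$.** By (F4), the class $\theta_j\circ\Psi(L',S')$ has a uniform $n^{-2}$-net of log-cardinality $O(S'_jL'\log n)$. If $S_j'=0$, this class is $\{0\}$.

For $|e|\le2^{j+1}$, the inequality $\exp(-t)\le1-t/2$ on $[0,1]$ gives
$$\mathrm E\exp\Big(\frac n{2\cdot4^{j+1}}\big[\|e\|^2-2\|e\|_n^2\big]\Big)\le1.\tag{12}$$
Put $e_j=\theta_j\circ\hat f-\theta_j\circ f^\circ$. Apply (12) and $t_+\le\exp(t)$ to all net points of all pairs $(L',S')$ with $S_j'\ge1$. For a large constant $C$, whenever $\hat S_j\ge1$,
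$$\|e_j\|^2\le2\|e_j\|_n^2+C\,4^j\hat S_j\hat L\,\frac{\log n}n+Z_j,\qquad Z_j\ge0,\quad \mathrm EZ_j\lesssim4^jn^{-3}.$$
The middle terms sum to $O(\widehat{\mathrm{pen}})$ by the definition of $S_j$. Only indices with $4^j\le n$ occur, so the $Z_j$ contribute $O(n^{-2})$ in expectation.

When $\hat S_j=0$, we have $\|e_j\|^2\le2\|e_j\|_n^2+Z_j'$, where
$$Z_j'=\big(\|\theta_j\circ f^\circ\|^2-2\|\theta_j\circ f^\circ\|_n^2\big)_+ .$$
By (12), $\mathrm EZ_j'\lesssim\min\{4^j/n,\|\theta_j\circ f^\circ\|^2\}$. The indices with $S_j\ge1$ therefore contribute $O(S/n)$. For the other indices $\theta_j\circ f=0$, so they contribute $O(\|f-f^\circ\|^2)$ by (11). Summing over $j$ and applying (11) and (10) proves the proposition. ∎

### B.2 Proofs of Theorems 2 and 3

Theorem 3 follows from Theorem 1 and Proposition 2.

For Theorem 2(2), take $H=1$ with type (D) and $1/r=1/p-s\in(0,1/2)$. Lemma 1(4) supplies the tail condition. Then $\lambda_1=1$ and $\alpha=1-2/r=2s+1-2/p$, so Theorem 3 applies.

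For Theorem 2(1), suppose first that $1/p<s+1/(4s+2)$. Choose a finite $\rho>4s+2$ with $s>1/p-1/\rho$. For $N\le n$, let $N_j=\lfloor N4^{-j}(j+1)^{-2}\rfloor$. By (F3) and the density bound, there are networks $\check f_j$ of size $O(N_j\log n)$, equal to zero when $N_j=0$, such that
$$\|\check f_j-f^\circ\|_{L^\rho(P_X)}\lesssim(N_j+1)^{-s}.$$
Take $g_0=\check f_0$ and $g_j^\pm=\phi_{2^j}(\pm\check f_j)$. For $j\ge1$, the error in (8) vanishes unless $|f^\circ|\vee|\check f_j|>2^{j-2}$, an event of probability $O(2^{-j\rho})$. Hölder's inequality gives
$$\|f_g-f^\circ\|^2\lesssim\sum_j(N_j+1)^{-2s}2^{j(2-\rho)}\le N^{-2s}\sum_j(j+1)^{4s}2^{j(4s+2-\rho)}\lesssim N^{-2s}.$$
If instead $\|f^\circ\|_\infty\le F$, use $\rho=2$ and zero subnetworks for $2^j>4F$. The same bound follows.

In both cases $L\lesssim\log n$ and $S\lesssim N\log n$. Proposition 2 bounds the risk by $C(N^{-2s}+N\log^3n/n)$. Take $N\asymp(n/\log^3n)^{1/(2s+1)}$. ∎

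## C Minimax optimality

### C.1 Proof of Theorem 4

We perturb layer $\ell$ on small cells and amplify the perturbation by oscillations in the later layers. The oscillations are arranged so that all hidden densities stay bounded.

**Scales.** In case (a), put
$$\pi=1,\qquad A_H=n^{-s_\ell^*/(2s_\ell^*+1)},\qquad A_{k-1}=A_k^{1/\gamma_k},\qquad \delta_j=0 .$$
In case (b), condition (4) implies $\nu_k\ge s_k>0$ for $k\ge\ell$. Put
$$\pi=n^{-1/\lambda_\ell},\qquad A_H=\pi^{-1/r},\qquad A_k=\pi^{\mu_k}\quad(k<H).$$
Use (4) to choose $0\le\delta_j\le\min_{k\ge\ell}\nu_k/\beta_j^{(k)}$ with $\sum_{j\le m_H}\delta_j=1$, and let $\delta_j=0$ for $j>m_H$.

In both cases, for $k\ge\ell$, let $t_k=A_k\pi^{1/p_k}$, $w_{k,j}=t_k^{1/\beta_j^{(k)}}$ and $w_k=w_{k,1}$. In case (b), $t_k=\pi^{\mu_k+\nu_k}$. Call a layer $k\ge\ell$ *oscillating* if we are in case (b) or if $b_k<1$. The definitions give the following relations.

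- We have $w_{k,j}\le\pi^{\delta_j}$ and $w_k\to0$. For $k<H$, also $A_k\le\pi^{\delta_1}$ and $A_k\to0$.
- An oscillating layer has $w_k=A_{k-1}$ if $k>\ell$, and $w_k\le A_k$ if $k<H$.
- A non-oscillating layer has $w_k\ge A_k$, and $A_{k-1}=A_k$ if $k>\ell$.

**Bumps.** Fix a nonnegative $\chi\in C_c^\infty(-1,1)$ whose integer translates sum to one. For an oscillating layer $k<H$, let $\chi_0(t)=(\min\{t,1-t\})_+$. For the other layers, let $\chi_0(t)=e^{-1/(t(1-t))}\mathbf 1_{(0,1)}(t)$. For $i\in\mathbb Z^{m_k}$, define
$$\psi_{k,i}(z)=\chi_0(z_1/w_k-i_1)\prod_{j\ge2}\chi(z_j/w_{k,j}-i_j).$$
For every $q$, with sums over the bumps that meet the cube,
$$\Big\|\sum_ic_i\psi_{k,i}\Big\|_{B^{\beta^{(k)}}_{p_k,q}}\lesssim t_k^{-1}\Big(t_k^{1/s_k}\sum_i|c_i|^{p_k}\Big)^{1/p_k}.\tag{13}$$

To check this, consider the unscaled bump and steps $|y_j|\le\vartheta^{1/\beta_j}$ with $\vartheta\le1$. By the Leibniz rule, its $M$th difference has $L^p$ norm $O(\vartheta^{M/\max_j\beta_j})$, plus $O(\vartheta^{(1+1/p)/b})$ in the piecewise linear case. The latter term arises because differences of $\chi_0$ of order at least two are $O(|y_1|)$ and supported on a set of length $O(|y_1|)$. Both exponents exceed one, since in the piecewise linear case either $b<1$, or $b=1$ and $p<\infty$. By bounded overlap, $W_p(\sum_ic_i\psi_{k,i},t)$ is at most $C\min\{1,(t/t_k)^{1+\epsilon}\}$ times the last factor in (13), for some $\epsilon>0$. Summing over dyadic $t$ proves (13).

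**The functions.** Let $\varrho_\ell=\pi^{\delta_1}/8$ and $\varrho_{k+1}=\varrho_k+2A_k$, and put
$$U_k=\big\{z:\ |z_1-\tfrac12|\le\varrho_k,\ \ |z_j-\tfrac12|\le\pi^{\delta_j}/8\ \ (2\le j\le m_k)\big\}.$$
Let $I_k$ index the bumps that are not identically zero on $U_k$. Then $|U_k|\asymp\pi$ and $|I_k|t_k^{1/s_k}\lesssim\pi$. On $U_k$, the sum $\sum_{i\in I_k}\psi_{k,i}$ equals the periodic extension of $\chi_0$ evaluated at $z_1/w_k$.

Split $I_\ell$ according to the parities of $i_2,\dots,i_{m_\ell}$. Within one class the sets $\{\psi_{\ell,i}>0\}$ are disjoint. For some class $I'$, we have $\sum_{i\in I'}\psi_{\ell,i}\gtrsim1$ on a set $U'\subset U_\ell$ with $|U'|\gtrsim\pi$.

Let $h_0,\dots,h_{\ell-1}$ be coordinate projections. Set $h_k(z)=(\tau_k(z),z_2,\dots,z_{m_{k+1}})$ for $\ell\le k<H$, and $h_H=\tau_H$, where
$$\tau_k(z)=\begin{cases}z_1+2w_k\displaystyle\sum_{i:\ i_1w_k\in[1/4,3/4]}\psi_{k,i}(z)+A_k\sum_{i\in I_k}\psi_{k,i}(z),&k<H\text{ oscillating},\\[2mm] A_H\displaystyle\sum_{i\in I_H}\psi_{H,i}(z),&k=H\text{ oscillating},\\[2mm] z_1,&\text{otherwise}.\end{cases}$$
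For $\omega\in\{0,1\}^{I'}$, add $\kappa A_\ell\sum_{i\in I'}\omega_i\psi_{\ell,i}$ to $\tau_\ell$, where $\kappa\in(0,1)$ is a small constant. Denote the resulting composition by $f_\omega$.

**Membership in the model.** The Besov norms are bounded by (13), because $A_k\pi^{1/p_k}=t_k$, and $w_k\le t_k$ when $b_k\le1$. A hidden layer moves $z_1$ by at most $2A_k$, and only away from the endpoints, so its range lies in the cube. In case (a), $h_H$ is bounded. In case (b), it is $O(\pi^{-1/r})$ and supported on a set of volume $O(\pi)$. Thus the tail condition holds.

For the densities, it suffices to show that $z_1\mapsto\tau_k(z)$, with the other coordinates fixed, sends Lebesgue measure to a measure with bounded density when $k<H$. For a non-oscillating layer, the derivative is at least $1/2$ when $\kappa$ is small.

For an oscillating layer, the map equals $z_1+c_{i_1}\chi_0(z_1/w_k-i_1)$ on the $i_1$th grid interval. Since $I_k$ is a product set, each coefficient is $0$, is $2w_k$, or lies in $[c^*,2c^*]$ for a single $c^*\ge2w_k$. Intervals with coefficient zero contribute density at most one. Now consider the intervals with coefficients in $[c,2c]$, where $c\ge2w_k$. Each has two linear pieces with slopes at least $c/(2w_k)$ in absolute value, and any point lies in the images of $O(c/w_k)$ of them. Their total density is therefore $O(1)$. Hence $f_\omega\in\mathcal H_{\rm deep}$ for large $R$.

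**Separation.** Compare $\omega=\mathbf 0$ with $\omega=\mathbf 1$. Their outputs at layer $k\ge\ell$ differ only in the first coordinate. Let $d_k$ be the absolute difference. For $k>\ell$, the Lipschitz constant of $\tau_k$ in $z_1$ is $O(A_k/A_{k-1})$. Thus $d_k\le C\kappa A_k$ everywhere.

Suppose that $u_{\ell-1}\in U'$. Then $d_\ell\gtrsim\kappa A_\ell$, and both inputs to every later layer $k$ lie in $U_k$. At a non-oscillating layer, $d_k=d_{k-1}$. At an oscillating layer,
$$d_k\ge c_\kappa(A_k/w_k)\,d_{k-1}$$
for a constant $c_\kappa>0$, unless the first coordinate of the unperturbed input is within $2C\kappa w_k$ of $w_k\mathbb Z/2$. This exceptional part of $U_k$ has volume $O(\kappa\pi)$, hence probability $O(\kappa\pi)$, with constants independent of $\kappa$. Fixing $\kappa$ small gives
$$\|f_{\mathbf 1}-f_{\mathbf 0}\|^2\gtrsim A_H^2\pi .$$

**Testing.** We can write $f_\omega=f_{\mathbf 0}+\sum_{i\in I'}\omega_ie_i$. The functions $e_i$ satisfy $|e_i|\lesssim A_H$ and are nonzero on disjoint sets of probability $O(t_\ell^{1/s_\ell})$.

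In case (a), flipping one bit has Kullback–Leibler divergence $O(nA_H^{2+1/s_\ell^*})=O(1)$. In case (b), $t_\ell^{1/s_\ell}=\pi^{\lambda_\ell}=1/n$, so the set $\{e_i\neq0\}$ contains no design point with probability bounded below. In either case, neighboring laws have total variation distance bounded away from one. By (F5),
$$R_*(\mathcal H_{\rm deep})\gtrsim\sum_i\|e_i\|^2\gtrsim A_H^2\pi,$$
which proves (a) and (b).

For (c), take $H=\ell=1$ and multiply the functions by a constant to enter the unit ball. Case (a) gives the first term. If $s<1/p$, choose $1/r=1/p-s$. Then (4) holds with equality, and case (b) gives the second term. If $s\ge1/p$, the second term is smaller than the first. ∎

### C.2 Proof of Proposition 3

Let $g\in C_c^\infty((0,1)^{m_2})$ with $|g|\le1$, and let $D_t=\mathrm{diag}(t^{1/\beta_j^{(2)}})$. Take $h_0$ to be a projection, $h_1(z)=D_t(z_1,\dots,z_{m_2})$, and $h_2=g\circ D_t^{-1}$. As in (13), the Besov norm of $h_2$ is at most $C_g\,t^{1/(s_2p_2)-1}$, which tends to zero with $t$.

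The model therefore contains $g(x_1,\dots,x_{m_2})$ for every such $g$. Apply (F5) to bumps of height one on $\asymp n$ disjoint cubes of volume $\asymp1/n$, testing as in case (b). The resulting lower bound is a positive constant. ∎

## D Auxiliary results

**(F1) Whitney's inequality in averaged form** (DeVore and Popov, 1988). For $0<p<\infty$,
$$\inf_{\deg P<M}\|h-P\|^p_{L^p(\Omega_m)}\lesssim\int_{[-1,1]^m}\|\Delta_y^Mh\|^p_{L^p(\Omega_m)}\,dy .$$
For $p=\infty$, the error is bounded by a constant times $\sup_y\|\Delta_y^Mh\|_\infty$.

**(F2) Multiplication** (Yarotsky, 2017). A product of a fixed number of factors in $[-1,1]$ can be approximated within $\epsilon$ by a ReLU network with bounded weights and with depth and size $O(\log(1/\epsilon))$. By positive homogeneity, weights of size $n^{O(1)}$ can be reduced to at most $n$ by inserting scaling layers. This multiplies depth and size by a constant.

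**(F3) Approximation of one Besov function** ([SN], Propositions 1 and 2). Let $0<\rho\le\infty$, $s>(1/p-1/\rho)_+$ and $\|h\|_{B^\beta_{p,q}}\le1$. Then $\|h\|_{L^\rho}\lesssim1$. For $N\ge2$, some network of depth $O(\log N)$, size $O(N\log N)$ and weights $N^{O(1)}$ has $L^\rho$ error $O(N^{-s})$.

**(F4) Covering numbers** ([SN], Lemma 6). For $L,S,d\le n$, the class $\Phi(L,S)$ has a uniform $n^{-2}$-net of log-cardinality at most $CSL\log n$, with $C$ universal.

**(F5) Assouad's lemma** (see Tsybakov, 2009, Chapter 2). Suppose that $\mathcal H$ contains $f_{\mathbf 0}+\sum_i\omega_ie_i$ for all binary $\omega$, where the sets $\{e_i\ne0\}$ are disjoint. If flipping one bit changes the law of the data by at most $1-c$ in total variation, then $R_*(\mathcal H)\gtrsim c\sum_i\|e_i\|^2$.
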